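# Exact risk and the threshold for benign over-fitting in linear regression onto random functional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the prediction risk of ridge and ridge-less regression in the Latent Metric Model, where each of $n$ covariate vectors consists of noisy values of $p$ random functions at a hidden location. Jones and Whiteley proved that covariate noise makes over-fitting benign when $p\gg n^2$. We replace their upper bounds with a two-sided finite-sample estimate. When the random functions have a common law, we deduce that $p\gg n$ is necessary and sufficient, and we find the ridge-less risk with its exact leading constant. These conclusions need only fourth moments, with no conditions on the eigenvalues or eigenfunctions of the underlying kernel, and they allow weak dependence across dimensions. The risk formula can fail if only the moments of order below four are finite.

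## 1 Introduction

A least-norm linear predictor can fit noisy training data exactly and still predict well [2, 18]. Jones and Whiteley [9] studied this phenomenon in the Latent Metric Model (LMM) of [19]. There the covariates are $p$ random functions of a hidden variable, observed with noise of variance $\sigma_x^2$, and the response is another function of that variable, observed with noise of variance $\sigma_y^2$.

Building on [3], they treat linear regression as a perturbation of kernel ridge regression on the hidden variables. With ridge penalty $\gamma$, both the residual terms and the failure probability in their bounds are of order
$$\frac{n^2}{p\,(\sigma_x^2+n\gamma)^2}.\tag{1}$$
For $\gamma=0$ they therefore need $p\gg n^2$. The range $n<p\lesssim n^2$ and the question of lower bounds are left open.

We settle both. Suppose the random functions have a common law, and let $(\lambda_k)$ be the eigenvalues of their second-moment kernel. If the regression function lies in the reproducing kernel Hilbert space and $\liminf p/n>1$, the ridge-less risk is
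$$R=(1+o_{\mathbb P}(1))\,\sigma_y^2\left[\frac{n}{p-n}+\frac1n\sum_k\Big(\frac{\lambda_k}{\lambda_k+\sigma_x^2/n}\Big)^2\right].\tag{2}$$
This follows from a finite-sample theorem which also covers $\gamma>0$, $p<n$, functions with different laws, and every square-integrable regression function. That theorem assumes that the total regularisation is not too small (A3 below). In particular it does not treat $p\ge n$ with $\sigma_x^2+n\gamma\to0$, a regime which the general bounds of [9] allow.

The regularising effect of noisy covariates is well known [10, 11, 12]. For linear factor models with $k<n$ sub-Gaussian factors, Bunea, Strimas-Mackey and Wegkamp [4] bound the variance by a multiple of $(n/p+k/n)\log n$. Li, Su and Sejdinovic [11] give upper bounds for noisy Gaussian process features. For linear latent models with $p\asymp n$, exact risks appear in [8, 16] and minimax rates in [6]. Deterministic equivalents with small relative error are known for ridge, kernel and random feature regression [5, 13, 7]. Formula (2) has the shape those results suggest, but they require concentration or high-moment conditions on the whitened features, which an LMM need not satisfy.

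The proofs in [9] make the Gram matrix close to its conditional mean in operator norm, which leads to (1). We use only a lower bound on its spectrum, supplied by a theorem of Tikhomirov [17], and control its fluctuations along particular vectors. We use exchangeability in the manner of Mourtada and Rosasco [14]. The approximation of the target by random features follows an idea used in [15], combined here with truncation.

- Section 2 gives the model and assumptions.
- Section 3 decomposes the risk and states the main result, Theorem 1.
- Section 4 derives rates, formula (2) and the threshold for benign over-fitting, and examines the moment condition.
- Appendix A contains the proofs.

## 2 Model and assumptions

### 2.1 The Latent Metric Model and the regression problem

Let $\mu$ be a Borel probability measure with full support on a compact metric space $\mathcal Z$. The model is
$$x_i=\psi(z_i)+\sigma_xe_i,\qquad y_i=g(z_i)+\epsilon_i,\qquad i=0,1,\dots,n,$$
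where $g\in L_2(\mu)$ and index $0$ denotes the test point. The following ingredients are mutually independent:

- the hidden locations $z_i$, which are i.i.d. with law $\mu$;
- the vector $\psi=(\psi_1,\dots,\psi_p)^\top$ of real random functions on $\mathcal Z$;
- the entries $e_{ij}$ of the vectors $e_i$, which are i.i.d. with mean $0$ and variance $1$;
- the errors $\epsilon_i$, which are i.i.d. with mean $0$ and variance $\sigma_y^2$.

Put $\bar\psi=p^{-1/2}\psi$, $\bar e_i=p^{-1/2}\sigma_xe_i$ and $\bar x_i=\bar\psi(z_i)+\bar e_i$. Stacking rows $1,\dots,n$ gives $\bar X=\bar\Psi+\bar E$. For $\gamma\ge0$, the estimator and risk of [9] are
$$\hat\beta=Ty,\qquad T=\bar X^\top(\bar X\bar X^\top+n\gamma)^\dagger,\qquad R=\mathbb E_{z_0,e_0,\epsilon}\big[(\bar x_0^\top\hat\beta-g(z_0))^2\big].$$
Here $\dagger$ is the pseudo-inverse, and only the variables in the subscript are integrated out. We write $\mathbb E_0$ for integration over $(z_0,e_0)$.

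### 2.2 Assumptions

Let $m=\min(n,p)$ and define the *effective penalty*
$$\tau=\gamma+\sigma_x^2/m.$$
Fix $\kappa\ge1$ and $\varepsilon\in(0,1/2]$.

**A1.** Each $\psi_j$ is jointly measurable and mean-square continuous. For all $j$ and $z$, $\mathbb E\psi_j(z)^4\le\kappa$, and $\mathbb Ee_{11}^4\le\kappa$.

**A2.** Let $\varrho_{jk}$ be the maximal correlation between square-integrable functionals of $\psi_j$ and of $\psi_k$, with $\varrho_{jj}=1$. Then $\sum_k\varrho_{jk}\le\kappa$ for every $j$.

**A3.** $\tau\sqrt{nm}\ge\varepsilon$, and either $\gamma\ge\varepsilon\tau$ or $\max(n,p)\ge(1+\varepsilon)m$.

A1 consists of the continuity and moment assumptions of [9], and A2 weakens their independence assumption. The first part of A3 is automatic when $\sigma_x^2\ge\varepsilon$. The second part excludes the interpolation peak, where the risk diverges (Theorem 3). We do not use the condition $\sum_kk\lambda_k<\infty$ of [9].

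### 2.3 Notation

Norms and inner products of functions are those of $L_2(\mu)$. The implicit kernel has the uniformly convergent Mercer expansion
$$K(z,z')=\mathbb E\big[\bar\psi(z)^\top\bar\psi(z')\big]=\sum_k\lambda_ku_k(z)u_k(z')=\phi(z)^\top\phi(z'),$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the positive eigenvalues and $\phi=(\lambda_k^{1/2}u_k)_k$. Let $\Lambda=\operatorname{diag}(\lambda_k)$, let $L$ be the integral operator of $K$, and let $L_pa=p^{-1}\sum_j\langle\psi_j,a\rangle\psi_j$.

The space $\mathcal H$ consists of the functions $\phi^\top\theta$ with $\theta\in\ell_2$, with norm $\|\theta\|$. Its closure in $L_2(\mu)$ is $\overline{\mathcal H}=(\ker L)^\perp$. For $i=1,2$, set
$$N_i=\sum_k\Big(\frac{\lambda_k}{\lambda_k+\tau}\Big)^i,\qquad \ell=1+\sup_z\sum_k\frac{\lambda_ku_k(z)^2}{\lambda_k+\tau},\qquad B_\tau=\tau^2\|(L+\tau)^{-1}g\|^2.$$
Since $K(z,z)\le\kappa$, we have $N_2\le N_1\le\ell-1\le\kappa/\tau$.

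The singular values of a matrix are $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$. Positive constants $c,C$ depend only on $\kappa$ and $\varepsilon$. In asymptotic statements $\kappa$, $\varepsilon$ and the law of $e_{11}$ are fixed. We write $R=\Theta_{\mathbb P}(a_n)$ if $R/a_n$ and $a_n/R$ are both bounded in probability.

## 3 Main results about prediction error

We start from an exact decomposition, whose terms differ slightly from those of [9]. Write $\mathbf g=(g(z_1),\dots,g(z_n))^\top$.

**Lemma 1.** $R=B+\sigma_y^2(V+S)$, where
$$B=\mathbb E_0(g(z_0)-\bar x_0^\top T\mathbf g)^2,\qquad V=\mathbb E_0\|T^\top\bar\psi(z_0)\|^2,\qquad S=\frac{\sigma_x^2}{p}\|T\|_F^2.$$

This follows by expanding the square, since $\epsilon$ and $e_0$ are centred and isotropic. Let $S_0$ be the value of $S$ when $\bar X$ is replaced by the pure-noise matrix $\bar E$.

### 3.1 Two-sided bounds on $B$, $V$ and $S$

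The tails of the random functions enter through
$$\mathcal T(M)=\frac1p\sum_j\mathbb E\big[\psi_j(z_1)^2(\psi_j(z_1)^2-M)_+\big],\qquad \omega=\inf_{M\ge0}\big\{(M+\sigma_x^2)\tau N_1+\mathcal T(M)\big\}.$$
Let $\chi_0$ be the least number such that $(\mathbb E\|(L_p-L)a\|)^2\le\chi_0\langle a,La\rangle$ for all $a\in L_2(\mu)$. Put
$$\chi=\chi_0+\frac{1+\sigma_x^2}{p},\qquad D=\chi\,\langle g,(L+\tau+\chi)^{-1}g\rangle.$$
If $g\in\mathcal H$, then $B_\tau\le\tau\|g\|_{\mathcal H}^2$ and $D\le\chi\|g\|_{\mathcal H}^2$.

**Theorem 1.** Assume A1–A3, and let $g\in L_2(\mu)$ and $\delta\in(0,1)$. With probability at least $1-\delta-Ce^{-c\max(n,p)}$,
$$\big(\sqrt B-\sqrt{B_\tau}\big)^2\le\frac C{\delta^3}\Big(\frac\ell nB_\tau+D\Big),\tag{3}$$
$$\big(\sqrt V-\sqrt{N_2/n}\big)^2\le\frac C\delta\Big(\frac\ell n\cdot\frac{1+N_2}{n}+\frac{\omega}{np\tau^2}\Big),\tag{4}$$
$$\big(\sqrt S-\sqrt{S_0}\big)^2\le\frac C\delta\cdot\frac{\sigma_x^2\,\tau N_1}{np\tau^2}.\tag{5}$$

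By the triangle inequality in $\mathbb R^3$, the squared difference between $\sqrt R$ and
$$\big(B_\tau+\sigma_y^2N_2/n+\sigma_y^2S_0\big)^{1/2}\tag{6}$$
is at most the right side of (3) plus $\sigma_y^2$ times the right sides of (4) and (5). The first two terms in (6) are the classical bias and variance of kernel ridge regression with penalty $\tau$. The third is the variance of regression onto pure noise.

### 3.2 Size of the error terms and of $S_0$

**Proposition 1.** Assume A1 and A2.

1. We have $\omega\le\kappa(1+\sigma_x^2)$ and $\chi_0\le12\kappa p^{-1/2}$.
2. Suppose that along a sequence of models the variables $\psi_j(z_1)^4$ are uniformly integrable. Then $\chi_0=o(p^{-1/2})$ as $p\to\infty$. Also $\omega\to0$ if $\tau N_1\to0$ and $\sigma_x$ is bounded.
3. If each $\psi_j$ is Gaussian or satisfies $\|\psi_j\|^2\le\kappa$ almost surely, then $\chi_0\le2\kappa^2/p$.

**Proposition 2.** Assume A1, A3, $\sigma_x>0$ and $m\to\infty$. Then $S_0/\bar S\to1$ in probability, where
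$$\bar S=\frac12\Big(\frac1{\sqrt{1-4q}}-1\Big),\qquad q=\frac{np\,\sigma_x^4}{(\sigma_x^2(n+p)+np\gamma)^2}.$$
For $\gamma=0$ this is $\bar S=m/|p-n|$.

Proposition 2 is the standard Marchenko–Pastur calculation (compare [8]), arranged to allow arbitrary aspect ratios.

## 4 Interpretation and application of Theorem 1

### 4.1 An upper bound for explicit and implicit regularisation

**Corollary 1.** Assume A1–A3 and $g\in\mathcal H$. With probability at least $1-\delta-Ce^{-c\max(n,p)}$,
$$R\le\frac C{\delta^3}\left[B_\tau+\sigma_y^2\frac{1+N_2}n+\sigma_y^2\frac{1+\sigma_x^4}{np\tau^2}+\Big(\frac1{\sqrt p}+\frac{\sigma_x^2}p\Big)\|g\|_{\mathcal H}^2\right].$$

The third term also occurs in [9, Theorem 3]. The gain lies in the last term and in the failure probability, both of which replace (1).

For example, take $\sigma_x=0$ and $\gamma=n^{-(1+\epsilon)/2}$ with $\epsilon\in(0,1]$, as in [9]. The last two terms vanish once $p\gg n^\epsilon$, whereas [9] requires $p\gg n^{1+\epsilon}$.

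### 4.2 Benign over-fitting

In this subsection and the next, $\gamma=0$ and $\sigma_x,\sigma_y>0$ are constants. Call the model *fixed* if $\mathcal Z$, $\mu$ and $g$ do not vary, and the $\psi_j$ have one common law, not depending on $n$ or $p$, with $K\ne0$.

**Theorem 2.** Assume A1 and A2, and let $n\to\infty$ with $\liminf p/n>1$.

1. If the model is fixed and $g\in\mathcal H$, then (2) holds.
2. If the model is fixed, the $\psi_j$ are Gaussian or uniformly bounded, and $g\in\overline{\mathcal H}$, then
$$R=(1+o_{\mathbb P}(1))\Big[B_\tau+\sigma_y^2\Big(\frac n{p-n}+\frac{N_2}n\Big)\Big].$$
3. For any sequence of models with $\ell=o(n)$, $\liminf\lambda_1>0$ and $\|g\|_{\mathcal H}=O(1)$, we have $R=\Theta_{\mathbb P}(n/p+N_2/n)$.

Theorems 4–6 of [9] assume that the eigenfunction coefficients $\beta_k$ of [3] are bounded. Splitting the sum defining $\ell$ at $\lambda_k=\tau$ gives $\ell\le1+2N_1\sup_k\beta_k$. Hence $\ell=o(n)$ in each of their three eigenvalue scenarios.

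**Theorem 3.** Assume A1 and A2, and let the model be fixed with $g\in\overline{\mathcal H}$. If $n,p\to\infty$ and $p/n\to r\in[0,\infty]$, then
$$R\longrightarrow\sigma_y^2\,\frac{\min(r,1)}{|r-1|}\quad\text{in probability}.$$
The limit is read as $\infty$ at $r=1$ and as $0$ at $r=\infty$. In particular, for $p\ge n\to\infty$, we have $R\to0$ in probability if and only if $p/n\to\infty$.

### 4.3 Finite rank, exponential decay and polynomial decay

By (2), the risk is of the same order as the kernel term $N_2/n$ exactly when $p\gtrsim n^2/N_2$. The table compares this with the dimension at which the bounds of [9] reach that order.

| Eigenvalues | $R/\sigma_y^2$, to first order | Sufficient $p$ in [9] | Necessary and sufficient $p$ |
|---|---|---|---|
| finite rank $k_{\max}$ | $\frac n{p-n}+\frac{k_{\max}}n$ | $n^3$ | $n^2$ |
| $\lambda_k=\Theta(e^{-ak})$ | $\frac n{p-n}+\frac{\log n}{an}$ | $n^3/\log n$ | $n^2/\log n$ |
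| $\lambda_k\sim k^{-b}$, $b>1$ | $\frac n{p-n}+I_b\,\sigma_x^{-2/b}n^{1/b-1}$ | $n^{3-1/b}$, for $b>2$ only | $n^{2-1/b}$ |

The last row comes from a Riemann sum for $N_2$, with
$$I_b=\int_0^\infty\frac{dx}{(1+x^b)^2}=\frac{\pi(b-1)}{b^2\sin(\pi/b)}.$$

### 4.4 The role of fourth moments

Let $\mu$ be uniform on $[0,\pi]$ and put $c_k(z)=\sqrt2\cos(kz)$. For $a\in\{-1,2\}$, let the $\psi_j$ be i.i.d. and equal to $k^a2^{k/4}c_k$ with probability $2^{-k}$, $k\ge1$. The eigenvalue belonging to $c_k$ is $k^{2a}2^{-k/2}$. Hence $g=\sum_kk^{a-1}2^{-k/4}c_k$ lies in $\mathcal H$.

**Proposition 3.** In this model, for all $n$, $\gamma$, $\sigma_x$ and $p\ge3$, with probability at least $1-1/\log p$,
$$R\ge c\,p^{-1/2}(\log p)^{2a-5/2}.$$

For $a=-1$, A1 and A2 hold. Taking $\sigma_x=0$, $\gamma=n^{-1/2}$ and $n\ge p^2$ shows that the exponent in the term $p^{-1/2}$ of Corollary 1 cannot be improved.

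For $a=2$, every moment of order below four is finite. With $\gamma=0$ and $p=n^2$, the risk is at least of order $(\log n)^{3/2}/n$, while the bracket in (2) is $O(\log n/n)$. So (2) fails if the fourth moment condition is replaced by any lower one.

## Appendix A: Proofs

### A.1 Preliminaries

Write $\sigma=\sigma_x$, $t=n\gamma$, $s=n\tau$ and $s'=s-t-\sigma^2$. The definitions and A3 give
$$s\ge\max(\varepsilon,\sigma^2),\qquad np\tau^2\ge\max(\varepsilon^2,\sigma^4),\qquad 0\le s'\le\min(s,n\sigma^2/p),\qquad \ell\le Cn.\tag{7}$$
Let $\mathbf z=(z_0,\dots,z_n)$ and $\phi_i=\phi(z_i)$, and let $\Phi$ have rows $\phi_1^\top,\dots,\phi_n^\top$. Define
$$A=\bar X\bar X^\top+t,\quad G=(\Phi^\top\Phi+s)^{-1},\quad\Gamma=(n\Lambda+s)^{-1},\quad h=\phi_0^\top G\phi_0,\quad w_*=\Phi G\phi_0.$$
A subscript $+$ marks the corresponding object built from all the indices $0,\dots,n$. We have $h\le\kappa/s\le C$. Since $\phi_0-\Phi^\top w_*=sG\phi_0$,
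$$\mathbb E\big[\|\bar\psi(z_0)-\bar\Psi^\top w_*\|^2\mid\mathbf z\big]+s\|w_*\|^2=\|\phi_0-\Phi^\top w_*\|^2+s\|w_*\|^2=sh.\tag{8}$$

Let $U_j$ be a Hilbert-space-valued function of $\mathbf z$, $\psi_j$ and $(e_{ij})_{0\le i\le n}$. Then
$$\mathbb E\Big[\big\|\sum_j(U_j-\mathbb E[U_j\mid\mathbf z])\big\|^2\Bigm|\mathbf z\Big]\le\kappa\sum_j\mathbb E\big[\|U_j\|^2\mid\mathbf z\big].\tag{9}$$
To see this, integrate out the noise in each cross term. The $(j,k)$ term is then at most $\varrho_{jk}$ times the average of the two second moments, and A2 gives (9).

By A3, one of the following cases holds:

- **(a)** $t\ge\varepsilon s$;
- **(b)** $t<\varepsilon s$ and $p\ge(1+\varepsilon)n$, in which case $s\le2\sigma^2$;
- **(c)** $t<\varepsilon s$ and $n\ge(1+\varepsilon)p$, in which case $s\le2n\sigma^2/p$.

For $c_0\in(0,\varepsilon]$, let $\mathcal G$ be the event that both $s_m(\bar X)^2+t$ and $s_m(\bar E)^2+t$ are at least $c_0s$. In cases (a) and (b) let $\mathcal G_+=\{A_+\succeq c_0s\}$. In case (c) let $\mathcal G_+$ be the sure event.

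**Lemma 2.** For some $c_0=c_0(\kappa,\varepsilon)$, each of $\mathcal G$ and $\mathcal G_+$ has probability at least $1-Ce^{-c\max(n,p)}$. In case (a) both are sure.

*Proof.* Case (a) is immediate. Otherwise we use [17, Theorem 1], which states the following. Let $Z$ be an $N\times k$ matrix with i.i.d. entries satisfying $\sup_x\mathbb P(|Z_{11}-x|\le a)\le1-b$, and let $N\ge\max(N_0,rk)$ with $r>1$. Then for every deterministic matrix $M$,
$$\mathbb P\big(s_k(Z+M)\le au\sqrt N\big)\le e^{-vN},$$
where $N_0,u,v>0$ depend only on $b$ and $r$.

The Paley–Zygmund inequality for $(e_{11}-x)^2$ verifies the hypothesis with $a=1/2$ and $b=1/(15\kappa)$. Apply the theorem conditionally on $(\psi,\mathbf z)$, with $r=1+\varepsilon/2$, and note that $s=t+\sigma^2\max(n,p)/p$. Bounded values of $\max(n,p)$ are absorbed into $C$. ∎

**Lemma 3.**

1. $\mathbb E[h\mid z_0]\le C\ell/n$ and $\mathbb Eh\le CN_1/n$.
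2. For $f\in L_2(\mu)$ put $f_i=f(z_i)$, $m_f=\int f\phi\,d\mu$, $\zeta=\sum_{i=1}^nf_i\phi_i-nm_f$ and $\zeta_+=\zeta+f_0\phi_0$. Then $J=\zeta^\top G\zeta$ and $J_+=\zeta_+^\top G_+\zeta_+$ both have mean at most $C\ell\|f\|^2$.

*Proof.* 1. This is an operator version of [14, Lemma 2]. For a fixed $Q\succeq s$, the Sherman–Morrison formula gives, with $c=(1+\kappa/\varepsilon)^{-1}$,
$$\mathbb E(Q+\phi_1\phi_1^\top)^{-1}\preceq Q^{-1}-cQ^{-1}\Lambda Q^{-1}\preceq(Q+c\Lambda)^{-1}.$$
Integrating out $z_1,\dots,z_n$ in turn yields $\mathbb EG\preceq(cn\Lambda+s)^{-1}\preceq C\Gamma$. Both bounds follow.

2\. Put $\Delta=G_+\zeta_+$ and $\nu=\phi_0^\top\Delta$. Then
$$\Delta=G\zeta+G\phi_0(f_0-\nu),\qquad J_+=\|\Phi_+\Delta\|^2+s\|\Delta\|^2,\qquad\mathbb E\nu^2\le\mathbb EJ_+/n,\tag{10}$$
the last by exchangeability. Let $k_0=f_0\phi_0-m_f$, which is centred and independent of $(G,\zeta)$. Exchangeability in $J_+=\zeta_+^\top\Delta$ gives
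$$\mathbb EJ_+=\mathbb E[f_0\nu]+n\mathbb E[k_0^\top\Delta]=\mathbb E[f_0\nu]+n\mathbb E\big[k_0^\top G\phi_0\,(f_0-\nu)\big].$$
Let $H=\mathbb E[f_0^2h]$, so that $nH\le C\ell\|f\|^2$ by part 1. We have $(k_0^\top G\phi_0)^2\le h\,k_0^\top Gk_0$ and $\mathbb E[k_0^\top Gk_0]\le H$. By Cauchy–Schwarz and $h\le C$,
$$\mathbb EJ_+\le nH+\big(\|f\|+Cn\sqrt H\big)\sqrt{\mathbb EJ_+/n}.$$
Since $\mathbb EJ_+$ is finite, this implies $\mathbb EJ_+\le C(nH+\|f\|^2/n)\le C\ell\|f\|^2$. Finally $G\preceq(1+h)G_+$, so $J\le CJ_++2f_0^2h$. ∎

The next lemma concerns the test residual. For $b\in\mathbb R^{n+1}$ define
$$\operatorname{res}(b)=b_0-\bar x_0^\top Tb_{1:n},\qquad F(b)=\min_\beta\big\{\|b-\bar X_+\beta\|^2+s\|\beta\|^2\big\}=s\,b^\top(\bar X_+\bar X_+^\top+s)^{-1}b.$$
Put $P=I-T\bar X$ and $d=t+\bar x_0^\top P\bar x_0$. With $C_0=2(1+\kappa/\varepsilon)$, let
$$\mathcal B=\mathcal G_+^{\,c}\cup\{\|\bar x_0\|^2>C_0s\},\qquad\Omega=\mathcal G\setminus\mathcal B.$$
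Since $0\preceq P\preceq I$, we have $0\le d\le Cs$ on $\Omega$.

**Lemma 4.**

1. $\operatorname{res}(A_+\alpha)=d\alpha_0$ for every $\alpha\in\mathbb R^{n+1}$.
2. $\mathbb E[(\sqrt d-\sqrt s)^2\mid z_0]\le Cs\big(\ell/n+\sigma^2/(p\tau)\big)$.
3. Let $b$ be a function of $\psi$ and $(z_i,e_i)_{i=0}^n$ which is equivariant under permutations of the indices $i$. Then $\mathbb E[\operatorname{res}(b)^2\mathbf 1_\Omega\mid\psi]\le Cn^{-1}\mathbb E[F(b)\mid\psi]$.
4. The variable $Z=\mathbb E_0[(s+\|\bar x_0\|^2)\mathbf 1_{\mathcal B}]$ satisfies $\mathbb EZ\le C\min(\chi,\tau)$.

*Proof.* 1. Since $AT^\top=\bar X$, the matrix $A_+$ maps $(1,-T^\top\bar x_0)$ to $(d,0,\dots,0)$.

2\. We have $x^\top Px=\min_w\{\|x-\bar X^\top w\|^2+t\|w\|^2\}$. Choosing $w=w_*$ and using (8) with $\sigma^2+t\le s$ gives $\mathbb E[\bar\psi(z_0)^\top P\bar\psi(z_0)\mid\mathbf z]\le sh$. Now compare the square roots of consecutive terms in the list
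$$d,\qquad t+\bar e_0^\top P\bar e_0,\qquad t+\|\bar e_0\|^2,\qquad t+\sigma^2,\qquad s.$$
The four squared differences are at most
$$\bar\psi(z_0)^\top P\bar\psi(z_0),\qquad\bar e_0^\top(I-P)\bar e_0,\qquad(\|\bar e_0\|-\sigma)^2,\qquad s'.$$
Given $z_0$, their means are at most $Cs\ell/n$, $n\sigma^2/p$, $\kappa\sigma^2/p$ and $n\sigma^2/p$. Here we used Lemma 3, $\operatorname{tr}(I-P)\le n$, A1 and (7), respectively.

3\. We construct a permutation-equivariant matrix $Q$, depending on $\bar X_+$, such that
$$|\operatorname{res}(b)|\mathbf 1_\Omega\le C|(Qb)_0|,\qquad\|Qb\|^2\le CF(b).$$
This suffices, because the coordinates of $Qb$ are exchangeable given $\psi$.

In cases (a) and (b), take $Q=sA_+^{-1}$ on $\mathcal G_+$ and $Q=0$ elsewhere. On $\Omega$, part 1 gives $\operatorname{res}(b)=(d/s)(Qb)_0$. On $\mathcal G_+$ we have $A_+\succeq c(\bar X_+\bar X_+^\top+s)$. These two matrices commute, so $\|Qb\|^2\le CF(b)$.

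In case (c), let $Qb=b-\bar X_+\beta$, where $\beta$ minimises $\|b-\bar X_+\beta\|^2+t\|\beta\|^2$. Then $\|Qb\|^2\le F(b)$, because $t\le s$. On $\Omega$ we have $\bar X^\top\bar X+t\succeq c_0s$, and the Sherman–Morrison formula gives
$$\operatorname{res}(b)=\big(1+\bar x_0^\top(\bar X^\top\bar X+t)^{-1}\bar x_0\big)(Qb)_0.$$
The factor is at most $1+C_0/c_0$.

4\. Given $z_0$, the variable $\|\bar x_0\|^2$ has mean at most $C_0s/2$. By (9) its variance is at most $C(1+\sigma^4)/p$. When it exceeds $C_0s$, its deviation $W$ from that mean is at least $\max(s,\|\bar x_0\|^2/2)$, so $s+\|\bar x_0\|^2\le3W^2/s$.

The rest of $\mathcal B$ occurs only in case (b). There it contributes at most $Cse^{-cp}\le C\sigma^4/(ps)$. Hence $\mathbb EZ\le C(1+\sigma^4)/(ps)$. By (7) this is at most $C(1+\sigma^2)/p\le C\chi$, and also at most $C\tau$. ∎

### A.2 Proof of Theorem 1

We prove that each bound holds on $\mathcal G$ outside an event of probability $O(\delta)$. Lemma 2, a union bound and a rescaling of $\delta$ then give the theorem.

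#### A.2.1 Bounding $B$

Put
$$a=(L+\tau+\chi)^{-1}g,\qquad f=\tau a,\qquad\theta=\int a\phi\,d\mu,\qquad\beta=\int a\bar\psi\,d\mu.$$
Then $\phi^\top\theta=La$, $\bar\psi^\top\beta=L_pa$ and $\mathbb E\|\beta\|^2=\|\theta\|^2=\langle a,La\rangle$. Moreover
$$g=\phi^\top\theta+f+\chi a,\qquad D=\chi\|\theta\|^2+\chi\tau\|a\|^2+\chi^2\|a\|^2.\tag{11}$$
Since $\tau(L+\tau)^{-1}g-f=\chi\tau(L+\tau)^{-1}a$ and $\sigma^2/p\le\chi$,
$$0\le\sqrt{B_\tau}-\|f\|\le\sqrt D,\qquad\frac{\sigma^2}{p\tau}\|f\|^2\le D.\tag{12}$$
Define the following function of $\psi$:
$$Y=\mathbb E_0\big(g(z_0)-f_0-\bar x_0^\top\beta\big)^2=\|\chi a+(L-L_p)a\|^2+\sigma^2\|\beta\|^2/p.$$
By (11) and the definition of $\chi$, we have $\mathbb E\sqrt Y\le3\sqrt D$.

Let $\mathcal E=\operatorname{res}(\mathbf g_+)-f_0$. Then $(\sqrt B-\|f\|)^2\le\mathbb E_0\mathcal E^2$. By (12), it suffices to bound $\mathbb E_0\mathcal E^2$ by the right side of (3).

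*The contribution of $\Omega$.* We use the dual coefficients of kernel ridge regression as an approximate solution of $A_+\alpha=\mathbf g_+$. Let
$$\alpha=(\Phi_+\Phi_+^\top+s)^{-1}(\Phi_+\theta+f_+),\qquad b=\mathbf g_+-A_+\alpha,$$
where $f_+=(f_0,\dots,f_n)^\top$. Both vectors are equivariant. Take $\Delta$, $\nu$ and $J_+$ from Lemma 3 for this $f$. Since $s\theta=nm_f$,
$$\Phi_+^\top\alpha=\theta+\Delta,\qquad s\alpha=f_+-\Phi_+\Delta.\tag{13}$$
By (7), (10) and Lemma 3, it follows that $\mathbb E\|s\alpha\|^2\le Cn\|f\|^2$.

Put $\beta'=\bar\Psi_+^\top\alpha-\beta$. The vectors $\beta'$ and $\Delta$ are the integrals of $\bar\psi$ and $\phi$ against the same signed measure $\sum_i\alpha_i\delta_{z_i}-a\mu$, which depends only on $\mathbf z$. Therefore $\mathbb E[\|\beta'\|^2\mid\mathbf z]=\|\Delta\|^2$.

Expanding $A_+\alpha$ with the help of (13) gives
$$b=(\mathbf g_+-f_+-\bar X_+\beta)+\Phi_+\Delta-\eta-\bar X_+\beta',$$
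where
$$\eta=\bar\Psi_+\bar E_+^\top\alpha+(\bar E_+\bar E_+^\top-\sigma^2)\alpha-s'\alpha.$$
Given $\mathbf z$, the three terms of $\eta$ have mean squared norms at most $\|\alpha\|^2$ times
$$(n+1)\kappa\sigma^2/p,\qquad(n+1)\kappa\sigma^4/p,\qquad s'^2.$$
By (7), each of these factors is at most $Cns\sigma^2/p$. With (12) we obtain
$$\mathbb E\|\eta\|^2\le\frac{C\sigma^2}{p\tau}\,\mathbb E\|s\alpha\|^2\le CnD.$$
Substituting $-\beta'$ in the minimum defining $F$ gives
$$F(b)\le3\|\mathbf g_+-f_+-\bar X_+\beta\|^2+3\|\Phi_+\Delta\|^2+3\|\eta\|^2+s\|\beta'\|^2.$$
The first term has mean $3(n+1)Y$ given $\psi$. The other three have total mean at most $C(\ell\|f\|^2+nD)$.

By Lemma 4(1) and (13),
$$\mathcal E=\operatorname{res}(b)+(d/s-1)f_0-(d/s)\nu.$$
On $\Omega$ we have $d\le Cs$, and so $(d/s-1)^2\le C(\sqrt d-\sqrt s)^2/s$. Apply Lemma 4(3) to the first term, Lemma 4(2) and (12) to the second, and (10) to the third. This gives
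$$\mathbb E[\mathcal E^2\mathbf 1_\Omega\mid\psi]\le C(Y+Y'),$$
where $Y'\ge0$ is a function of $\psi$ with $\mathbb EY'\le C(\ell B_\tau/n+D)$.

Now apply Markov's inequality to $\sqrt Y$, to $Y'$, and conditionally on $\psi$ to $\mathbb E_0[\mathcal E^2\mathbf 1_\Omega]$. Outside an event of probability $3\delta$,
$$\mathbb E_0[\mathcal E^2\mathbf 1_\Omega]\le C\delta^{-3}(\ell B_\tau/n+D).$$

*The contribution of $\mathcal B$.* By (11), $\mathcal E=\phi_0^\top\theta+\chi a(z_0)-\bar x_0^\top T\mathbf g$. Since $\|\phi_0\|^2\le Cs$,
$$\mathbb E_0[\mathcal E^2\mathbf 1_{\mathcal B}]\le3D+CZ\big(\|\theta\|+\|T\mathbf g\|\big)^2.$$
On $\mathcal G$ we have $\|T\|^2\le1/(c_0s)$ and $\|T\bar X\|\le1$. Hence
$$\|T\mathbf g\|\le\|\beta\|+Cs^{-1/2}\|\mathbf g-\bar X\beta\|.$$
Also $\mathbb E\|\mathbf g-\bar X\beta\|\le\sqrt n\,(\|f\|+\mathbb E\sqrt Y)$. Therefore, by (11),
$$\mathbb E\big[(\|\theta\|+\|T\mathbf g\|)\mathbf 1_{\mathcal G}\big]\le C\big(\|\theta\|+\sqrt\tau\|a\|+\sqrt{D/\tau}\big)\le C\sqrt{D/\min(\chi,\tau)}.$$
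Combine this with Lemma 4(4), using Markov's inequality twice. On $\mathcal G$, outside an event of probability $2\delta$, we get $\mathbb E_0[\mathcal E^2\mathbf 1_{\mathcal B}]\le C\delta^{-3}D$. This proves (3).

#### A.2.2 Bounding $V$

We have $V=\mathbb E_0\|w\|^2$ with $w=T^\top\bar\psi(z_0)$. We compare $w$ with $w_*$, and then $w_*$ with $w_\circ=\Phi\Gamma\phi_0$.

*From $w$ to $w_*$.* Let $\Psi_j=(\psi_j(z_i))_{i=1}^n$, $E_j=(e_{ij})_{i=1}^n$ and $X_j=\Psi_j+\sigma E_j$. Put
$$\tilde r_j=\psi_j(z_0)-\Psi_j^\top w_*,\qquad r_j=\tilde r_j-\sigma E_j^\top w_*.$$
Then
$$\xi:=A(w-w_*)=\frac1p\sum_jX_jr_j-tw_*,\qquad\mathbb E[\xi\mid\mathbf z]=s'w_*.$$
By (7) and (8), $\|s'w_*\|^2\le(n\sigma^2/p)\,sh$. Integrating out the noise gives
$$\mathbb E\big[\|X_j\|^2r_j^2\mid\psi,\mathbf z\big]\le4\Big(\|\Psi_j\|^2\tilde r_j^2+n\sigma^2\tilde r_j^2+\sigma^2\|\Psi_j\|^2\|w_*\|^2+n\kappa\sigma^4\|w_*\|^2\Big).$$
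By (7) and (8), the last three terms, averaged over $j$, have mean at most $Cn\sigma^2sh$ given $\mathbf z$.

For the first term, put $H_j=(n+1)^{-1}\sum_{i=0}^n\psi_j(z_i)^2$. For any $M\ge0$,
$$\|\Psi_j\|^2\le(n+1)\big(M+(H_j-M)_+\big).$$
The Schur complement formula gives
$$\tilde r_j=(1+h)\big[s(\Phi_+\Phi_+^\top+s)^{-1}\Psi_{j,+}\big]_0.$$
The vector in brackets is equivariant and has squared norm at most $(n+1)H_j$. Since $H_j$ is symmetric in the $z_i$, exchangeability yields
$$\mathbb E[(H_j-M)_+\tilde r_j^2]\le C\,\mathbb E[H_j(H_j-M)_+].$$
The function $x\mapsto x(x-M)_+$ is convex on $[0,\infty)$, so the average over $j$ of the right side is at most $C\mathcal T(M)$. The remaining term $M\tilde r_j^2$ is handled by (8).

Using (9) and $\mathbb E[sh]\le C\tau N_1$, and optimising over $M$, we obtain
$$\mathbb E\|\xi\|^2\le Cn\omega/p.$$

In cases (a) and (b), $\|w-w_*\|\le\|\xi\|/(c_0s)$ on $\mathcal G$. In case (c), $w$ lies in the column space of $\bar X$. This space is invariant under $A$, and on $\mathcal G$ we have $A\succeq c_0s$ there. Hence
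$$\|w-w_*\|^2\le\|\xi\|^2/(c_0s)^2+\|w_*\|^2.$$
In that case also $\|w_*\|^2\le h\le2n\sigma^2\,sh/(ps^2)$. So in all three cases
$$\mathbb E\big[\|w-w_*\|^2\mathbf 1_{\mathcal G}\big]\le\frac{C\omega}{np\tau^2}.\tag{14}$$

*From $w_*$ to $w_\circ$.* Fix $z_0$ and take $f=\phi(\cdot)^\top\Gamma\phi_0$ in the definition of $\zeta$ in Lemma 3. The resolvent identity gives $w_*-w_\circ=-\Phi G\zeta$, so $\|w_*-w_\circ\|^2\le J$. Since $\mathbb E_0\|f\|^2=N_2/n^2$,
$$\mathbb E\|w_*-w_\circ\|^2\le C\ell N_2/n^2.\tag{15}$$

Finally, $V_\circ=\mathbb E_0\|w_\circ\|^2=\sum_{i=1}^n\phi_i^\top\Gamma\Lambda\Gamma\phi_i$ is a sum of i.i.d. terms in $[0,\ell/n^2]$, and $\mathbb EV_\circ=N_2/n$. Therefore, when $N_2>0$,
$$\mathbb E\big(\sqrt{V_\circ}-\sqrt{N_2/n}\big)^2\le\frac{\operatorname{Var}V_\circ}{\mathbb EV_\circ}\le\frac\ell{n^2}.\tag{16}$$
If $N_2=0$ the left side vanishes. Bound (4) follows from (14)–(16), the triangle inequality in $L_2(\mu;\mathbb R^n)$, and Markov's inequality.

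#### A.2.3 Bounding $S$

For $x\ge0$ let $\varphi(x)=x/\max(x^2+t,c_0s)$. This function is unimodal, with $|\varphi'|\le C/s$ and $0\le\varphi\le Cs^{-1/2}$. Hence $\int_0^\infty|\varphi'|\le Cs^{-1/2}$. On $\mathcal G$,
$$S=\frac{\sigma^2}p\sum_{i\le m}\varphi(s_i(\bar X))^2,\qquad S_0=\frac{\sigma^2}p\sum_{i\le m}\varphi(s_i(\bar E))^2.$$
Use the singular value decomposition to write $\bar\Psi=\Psi'+\Psi''$, where $\Psi'$ carries the $k$ singular values exceeding $\sqrt s$. Mirsky's inequality, $\sum_i(s_i(M)-s_i(M'))^2\le\|M-M'\|_F^2$, gives
$$\sum_i\big(\varphi(s_i(\bar X))-\varphi(s_i(\bar E+\Psi'))\big)^2\le C\|\Psi''\|_F^2/s^2.$$
A perturbation of rank $k$ changes the number of singular values above any level by at most $k$. Consequently
$$\sum_i\big(\varphi(s_i(\bar E+\Psi'))-\varphi(s_i(\bar E))\big)^2\le\|\varphi\|_\infty\,k\int_0^\infty|\varphi'|\le Ck/s.$$
Thus, on $\mathcal G$,
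$$\big(\sqrt S-\sqrt{S_0}\big)^2\le\frac{C\sigma^2}{ps}\sum_i\min\Big(1,\frac{s_i(\bar\Psi)^2}s\Big)\le\frac{C\sigma^2}{ps}\operatorname{tr}\big[\bar\Psi\bar\Psi^\top(\bar\Psi\bar\Psi^\top+s)^{-1}\big].$$
The map $M\mapsto\operatorname{tr}[M(M+s)^{-1}]$ is concave, and it takes the same value at $\Phi\Phi^\top$ and $\Phi^\top\Phi$. Apply Jensen's inequality first over $\psi$ and then over $\mathbf z$. This bounds the mean of the trace by $N_1$, and Markov's inequality gives (5). ∎

### A.3 Proof of Proposition 1

The claims about $\omega$ follow from its definition. For part 1, take $M=0$ and use $\tau N_1\le\kappa$. For part 2, take $M$ large and fixed, noting that $\mathcal T(M)\to0$ uniformly along the sequence as $M\to\infty$.

For $\chi_0$, split each term $\langle\psi_j,a\rangle\psi_j$ of $L_pa$ according to whether $\|\psi_j\|^2\le2M$. By (9), the centred average of the bounded parts has mean squared norm at most $2\kappa M\langle a,La\rangle/p$. By Cauchy–Schwarz, the centred average of the other parts has mean norm at most
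$$2\langle a,La\rangle^{1/2}\Big(\frac1p\sum_j\mathbb E\big[\|\psi_j\|^2\mathbf 1\{\|\psi_j\|^2>2M\}\big]\Big)^{1/2}.$$
Since $x\mathbf 1\{x>2M\}\le x(x-M)_+/M$, Jensen's inequality gives
$$\sqrt{\chi_0}\le\sqrt{2\kappa M/p}+2\sqrt{\mathcal T(M)/M}.$$
For part 1, take $M=\sqrt p$. For part 2, take $M=b\sqrt p$, let $p\to\infty$, and then let $b\downarrow0$.

In part 3, $\mathbb E[\|\psi_j\|^2\langle\psi_j,a\rangle^2]\le2\kappa\,\mathbb E\langle\psi_j,a\rangle^2$. In the Gaussian case this follows from Cauchy–Schwarz, since $\mathbb EU^4\le3(\mathbb EU^2)^2$ for any Gaussian $U$. Now apply (9) without truncation. ∎

### A.4 Proof of Proposition 2

Let $\bar m=\max(n,p)$, $y=m/\bar m$ and $b=m\gamma/\sigma^2$. Let $\nu_1,\dots,\nu_m$ be the squared singular values of $(e_{ij})_{1\le i\le n,\,j\le p}$, divided by $\bar m$. For $0<c\le c_0$, on $\mathcal G$,
$$\frac{(1+b)^2}yS_0=\frac1m\sum_if_b(\nu_i),\qquad f_b(x)=\frac{x}{\max\{(x+b)/(1+b),\,c\}^2}.$$
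The function $f_b(x)$ is at most $x/c^2$ and is jointly continuous for $x\ge0$ and $b\in[0,\infty]$.

The Marchenko–Pastur law $\pi_y$ is supported on $[(1-\sqrt y)^2,(1+\sqrt y)^2]$ and satisfies [1, Chapter 3]
$$\int\frac b{x+b}\,d\pi_y(x)=\frac{\sqrt{(1+y+b)^2-4y}-(1-y+b)}{2y}.$$
By A3, we can choose $c$ so small that the truncation in $f_b$ is inactive on this support. Differentiating in $b$ and using $q=y/(1+y+b)^2$ gives
$$\frac{(1+b)^2}{y}\,\bar S=\int f_b\,d\pi_y.$$

It suffices to consider subsequences along which $(y,b)\to(y_0,b_0)\in[0,1]\times[0,\infty]$. A direct calculation gives $\mathbb E[m^{-1}\sum_i(\nu_i-1)^2]\le\kappa y$. The empirical law of the $\nu_i$ converges weakly in probability to $\pi_{y_0}$. For $y_0>0$ this is the Marchenko–Pastur theorem. For $y_0=0$, with $\pi_0=\delta_1$, it follows from the moment bound.

The moment bound also gives uniform integrability. So the rescaled $S_0$ and $\bar S$ have the same positive limit $\int f_{b_0}\,d\pi_{y_0}$. ∎

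### A.5 Proof of Corollary 1

Bound $B$ and $V$ by (3) and (4), using $\ell\le Cn$, $D\le\chi\|g\|_{\mathcal H}^2$ and Proposition 1(1). On $\mathcal G$ we have $S\le\sigma^2\|\bar X\|_F^2/(pc_0^2s^2)$. Since $\mathbb E\|\bar X\|_F^2\le n(\kappa+\sigma^2)$, Markov's inequality bounds $S$ by $C(1+\sigma^4)/(\delta np\tau^2)$. ∎

### A.6 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* For large $n$, A3 holds with a fixed $\varepsilon$. We have $\tau=\sigma^2/n$ and $1/(np\tau^2)=n/(p\sigma^4)$, and $N_2$ is bounded away from zero.

Suppose the model is fixed. Uniform convergence of the Mercer series gives
$$\tau(\ell-1)=\sup_z\sum_k\frac\tau{\lambda_k+\tau}\,\lambda_ku_k(z)^2\to0.$$
Hence $\ell=o(n)$ and $\tau N_1\to0$. Proposition 1(2) then gives $\omega\to0$ and $\chi=o(p^{-1/2})$. For fixed $\delta$, the right sides of (4) and (5) are therefore $o(N_2/n+n/p)$. Also $S_0=(1+o_{\mathbb P}(1))\,n/(p-n)$ by Proposition 2. In view of (6), it remains to treat $B_\tau$ and $D$.

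In part 1, write $g=\phi^\top\theta^*$. Dominated convergence gives
$$B_\tau=\tau\sum_k(\theta_k^*)^2\frac{\tau\lambda_k}{(\lambda_k+\tau)^2}=o(1/n).$$
Moreover $D=o(p^{-1/2})$, and $2p^{-1/2}\le1/n+n/p$. Both terms are negligible, which proves (2).

In part 2, $\chi=O(1/p)$ by Proposition 1(3). Since $g\perp\ker L$, dominated convergence gives
$$D\le\frac\chi\tau\,\big\langle g,\tau(L+\tau)^{-1}g\big\rangle=o(n/p).$$
The remaining error in (3) is $\ell B_\tau/n=o(B_\tau)$.

In part 3, the upper bound follows from Corollary 1 and $2p^{-1/2}\le1/n+n/p$. For the lower bound, $\tau N_1\le\tau\ell\to0$. So (5) and Proposition 2 give $S\ge n/(2p)$ with probability tending to one. By (4),
$$N_2/n\le2V+o_{\mathbb P}(N_2/n)+O_{\mathbb P}(n/p).$$
Hence $N_2/n+n/p=O_{\mathbb P}(V+S)$. ∎

*Proof of Theorem 3.* First let $r\ne1$. Then A3 eventually holds, $\tau=\sigma^2/m\to0$, and $\chi\to0$. By dominated convergence, $\tau N_1$, $B_\tau$ and $D$ all tend to zero. Hence $\omega\to0$ and $N_2/n\le\tau N_1/\sigma^2\to0$. Since $np\tau^2\ge\sigma^4$ and $\ell\le Cn$, all the error terms in Theorem 1 vanish. Proposition 2 gives the limit.

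Now let $r=1$. The term $S$ is non-increasing in $\gamma$, so $R$ is at least $\sigma_y^2$ times the value of $S$ at $\gamma=b\sigma^2/m$, for any $b>0$. That penalty satisfies A3, with $\varepsilon$ depending on $b$. By (5) and Proposition 2, this value of $S$ converges in probability to
$$\tfrac12\big[(1-4(2+b)^{-2})^{-1/2}-1\big],$$
which tends to infinity as $b\downarrow0$.

The final assertion follows by passing to subsequences along which $p/n$ converges in $[1,\infty]$. ∎

### A.7 Proof of Proposition 3

Let $k=\lceil\log_2(p\log p)\rceil$. With probability at least $1-p2^{-k}\ge1-1/\log p$, no $\psi_j$ is a multiple of $c_k$. On that event, $\bar\psi^\top\hat\beta$ is orthogonal to $c_k$, whatever the value of $\hat\beta$. Therefore
$$R\ge\mathbb E_\epsilon\|\bar\psi^\top\hat\beta-g\|^2\ge\langle g,c_k\rangle^2=k^{2a-2}2^{-k/2}\ge c\,p^{-1/2}(\log p)^{2a-5/2}.\qquad∎$$
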